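# Mean Field Thompson Sampling Can Be Minimax Optimal with Log-Concave Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling is often run with a mean field posterior, although the known $\sqrt T$ regret bounds for linear models need the posterior uncertainty to be about right in every direction. We show that this requirement can be dropped in contextual bandits with one linear model per arm and log-concave contexts. With $K$ arms and $d$ features, repeating the constant feature $\tilde O(d)$ times gives untempered mean field Thompson sampling regret $\tilde O(\sqrt{dKT})$, which is minimax optimal up to logarithms. Raising the temperature instead gives $\tilde O(Kd^{3/2}\sqrt T)$. Neither bound depends on the conditioning of the contexts, on a margin, or on how often each arm is optimal. We also identify two failures. Every fixed setting of the algorithm, including the standard one, has linear regret on a log-concave instance. With contexts supported on two points, every tuning has worst-case regret $\Omega(T^{2/3})$.

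## 1 Introduction

Thompson Sampling (TS) draws a model from the posterior and plays the arm that this model prefers. Implementations commonly replace the posterior by a Gaussian with diagonal covariance (Chapelle & Li, 2011; Blundell et al., 2015; Zhang et al., 2021), often found by Mean Field Variational Inference (MFVI).

Riquelme et al. (2018) asked when such approximations are harmless, and when their errors feed back into the data and ruin exploration. Their test case had one linear model per arm and Gaussian contexts. There MFVI, which they call *PrecisionDiag*, performed at least as well as the exact posterior. To our knowledge, no $\sqrt T$ bound is known for this sampler without assumptions that keep the diagonal and exact covariances comparable. Such assumptions are hard to justify, because each arm selects its own training data. Even isotropic contexts can give an arm an arbitrarily ill-conditioned design.

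**Illustrative example.** Let the context $z$ be uniform on $[1/2,1]$, and let two arms have rewards $4(1-z)$ and $2-z$. Suppose the first arm has been tried $n$ times, always near $z=1$. The exact posterior remains unsure of its slope and will test it elsewhere. Both MFVI variances shrink like $1/n$, so the sampler may never learn that this arm is best for $z<2/3$.

Now give the arm's bias a larger standard deviation $\sigma$. Informally, its pulls spread over a window of width about $\sigma$, which determines the slope to within $1/(\sigma\sqrt n)$. A modest inflation of $n\sigma^2$ should therefore prevent the failure. We prove that this mechanism works for every log-concave context distribution, in any dimension and with any number of arms.

**Contributions.**

- We prove that MFVI with a repeated constant feature attains regret $\tilde O(\sqrt{dKT})$, and that no algorithm improves on this by more than logarithms (Theorem 3.5, Proposition 3.6).
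- We prove that ordinary tempering also gives $\sqrt T$ regret, with no dependence on a condition number (Theorem 4.2).
- We show that the inflation must grow with the horizon, and that log-concavity cannot simply be removed (Propositions 5.1 and 5.2).

## 2 Related Work

**Linear Thompson sampling.** Agrawal & Goyal (2013) and Abeille & Lazaric (2017) analyse TS with an inflated full covariance. Applied directly to our model, the former gives $\tilde O(dK\sqrt T)$. Hamidi & Bayati (2020) show that the uninflated algorithm can fail. The rate $\tilde O(\sqrt{dKT})$ is attained by elimination methods that use full confidence ellipsoids (Chu et al., 2011).

**Approximate inference.** Phan et al. (2019) show that a small error in one $\alpha$-divergence can cause linear regret, and recover $o(T)$ regret by forced exploration. Huang et al. (2024) obtain $\sqrt T$ regret when two $\alpha$-divergences are bounded. For Gaussians, their condition forces the covariances to agree up to constants in every direction. Clavier et al. (2024) analyse variational TS with a full covariance. None of these results gives a $\sqrt T$ bound for MFVI on ill-conditioned designs.

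**Structured contexts.** Greedy play can succeed when the contexts are diverse (Kannan et al., 2018; Bastani et al., 2021; Kim & Oh, 2024). Those bounds depend on a diversity parameter, whereas ours allow singular covariances. Inductions that control estimation error relative to the suboptimality gap appear in Agarwal et al. (2014) and Simchi-Levi & Xu (2022). Our use of Minkowski combinations follows Borell (1974), and Balcan & Long (2013) use log-concavity for localisation in active learning.

**Predictive variance of MFVI.** Odgers et al. (2026) show that MFVI overestimates predictive variance on average over its training inputs, severely so when features are repeated. We use this effect and their trace identity (see also Margossian & Saul, 2023).

## 3 MFVI with a Repeated Bias Attains the Minimax Regret

**Problem statement.** Contexts $z_t$ are drawn independently from an unknown distribution $\rho$ on the unit ball of $\mathbb R^d$. Write $x=(1,z)$, and identify $w\in\mathbb R^{d+1}$ with the affine function $w(z)=w^\top x$. Arm $a\in\{1,\dots,K\}$ has mean reward $f_a(z)$, where $\|f_a\|\le S$. After seeing $z_t$, the learner plays $A_t$ and observes $y_t=f_{A_t}(z_t)+\eta_t$, with $\eta_t$ conditionally 1-sub-Gaussian. Define

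$$f^*=\max_a f_a,\qquad \Delta_a=f^*-f_a,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{A_t}(z_t).$$

Unless stated otherwise, $\rho$ is **log-concave**: for Borel sets and $\lambda\in(0,1)$,

$$(1-\lambda)U+\lambda B\subseteq Y\quad\Longrightarrow\quad \rho(Y)\ge\rho(U)^{1-\lambda}\rho(B)^\lambda. \tag{1}$$

This holds for any log-concave density on an affine subspace (Prékopa, 1971; Borell, 1974).

**Exact posterior.** Each arm has a Bayesian linear model with a standard Gaussian prior and unit noise variance. Its features are $(1,\dots,1,z)$, with $M\ge1$ copies of the constant. Only the sum of the $M$ bias weights affects predictions, so the posterior over affine functions has precision and mean

$$V_{a,t}=\Lambda+\sum_{s<t:\,A_s=a}x_sx_s^\top,\qquad \mu_{a,t}=V_{a,t}^{-1}\sum_{s<t:\,A_s=a}y_sx_s,$$

where $\Lambda=\mathrm{diag}(1/M,1,\dots,1)$. Let $n_{a,t}$ count the pulls of $a$ before round $t$.

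**Variational posterior.** For a Gaussian target, MFVI keeps the mean and the diagonal of the precision. Each bias weight thus has variance $1/(1+n_{a,t})$. The slopes have covariance $D_{a,t}^{-1}$, where $D_{a,t}$ is the diagonal of the slope block of $V_{a,t}$.

At temperature $\tau\ge1$, mean field TS plays the arm with the largest score

$$u_{a,t}(z_t)=\mu_{a,t}(z_t)+\sqrt\tau\,\xi_{a,t}^\top z_t+\sigma_{a,t}g_{a,t},\qquad \sigma_{a,t}^2=\frac{\tau M}{1+n_{a,t}},$$

where $\xi_{a,t}\sim N(0,D_{a,t}^{-1})$ and $g_{a,t}\sim N(0,1)$ are drawn independently. The choice $M=\tau=1$ is PrecisionDiag with a bias and known noise variance.

The exact predictive variance, averaged over an arm's $n$ training inputs, is at most $(d+1)/n$ for every $M$. The factor $M$ in $\sigma^2$ is produced entirely by the mean field approximation.

**Splitting the score.** We write $u_a=f_a+e_a+\nu_a$, where $e_a$ is an error and $\nu_a$ is centred Gaussian noise. We use two settings.

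- *Padded* ($\tau=1$). Here $\nu_a=\sigma_ag_a$, so the slope noise is part of $e_a$. The expectation $\mathbb E_t$ conditions on the history and on all $\xi_{a,t}$.
- *Tempered* ($M=1$). Here $e_a=\mu_a-f_a$, and $\mathbb E_t$ conditions on the history only.

Let $\pi_{a,t}(z)$ be the corresponding conditional probability of playing $a$ at $z$, and let $p_{a,t}=\int\pi_{a,t}\,d\rho$. We drop $t$ when discussing one round. Throughout, $c,C,C_0$ are positive absolute constants unless stated otherwise, and

$$L=\log(8dKMT^2),\qquad \delta=e^{-L},\qquad R=S+5\sqrt{dL}.$$

### 3.1 Theoretical Analysis of Mean Field Exploration

We first show that each error is small where its arm has been played. We then show that any error large enough to affect decisions would have been visible there. All proofs are in Appendix A.

**Errors are small on the arm's own data.** In the norm of the exact precision, the slope noise has mean square $d$, however ill-conditioned the design is. This leads to the following bounds.

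**Lemma 3.1 (In-distribution accuracy).** *In either setting, with probability at least $1-4KT\delta$, for all $a$ and $t\le T$:*

1. *$\|e_{a,t}\|_{V_{a,t}}\le R$, and $|e_{a,t}|\le3R$ on the unit ball;*
2. *$\sum_{s<t}\int\pi_{a,s}\,e_{a,t}^2\,d\rho\le26LR^2$;*
3. *$\sum_{s<t}p_{a,s}\ge(n_{a,t}-L)/2$.*

**Selection probabilities are stable.** Moving every arm's mean by a small fraction of its own noise level has little effect, even when $K$ is large. Fix $\varepsilon=c/L^2$ with $c$ small enough.

**Lemma 3.2 (Stability).** *For $h\in\mathbb R^K$, let $P_a(h)$ be the probability that $a$ maximises $h_b+\sigma_bg_b$. Suppose $\lambda\in[0,\varepsilon]$, $\beta\in\mathbb R$, and*

$$h'_a\ge(1-\lambda)h_a+\beta-2\varepsilon\sigma_a,\qquad h'_b\le(1-\lambda)h_b+\beta+2\varepsilon\sigma_b\quad(b\ne a).$$

*Then $P_a(h')\ge\frac12(P_a(h)-2\delta)$.*

**Errors that matter are visible.** An arm's model may safely be wrong where that arm is far from optimal. Accordingly, call an affine function $w$ **$\sigma$-accurate for $a$** if

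$$\rho\{\Delta_a\le m\sigma,\ |w|>m\sigma/8\}\le\delta^m\quad\text{for all integers }m\ge1. \tag{2}$$

**Lemma 3.3 (Visibility).** *Consider a round of the padded setting in which each $e_b$ is $\sigma_b$-accurate for $b$. Let $0<\sigma\le\sigma_a$, and let $w$ be an affine function that is not $\sigma$-accurate for $a$. Then*

$$\int\pi_a\,\mathbf 1\{|w|\ge\varepsilon\sigma/16\}\,d\rho\ \ge\ (p_a-2\delta)/5.$$

To see why, take a context where $a$ is played and $w$ is small. Move it slightly towards a context where $w$ is too large. Lemma 3.2 keeps the selection probability comparable, and log-concavity keeps the mass comparable. Since $w$ is affine, it is no longer small.

**Accuracy controls regret.** The last ingredient is a form of the usual optimism argument.

**Lemma 3.4.** *In either setting, fix a context $z$ with an optimal arm $a^*$ satisfying $|e_{a^*}(z)|\le\sigma_{a^*}/8$. The chosen arm $A$ then satisfies*

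$$\mathbb E_\nu\,\Delta_A(z)\le2\,\mathbb E_\nu\,(u_A(z)-f_A(z))_+.$$

Lemmas 3.1 and 3.3 show by induction that the errors remain accurate in every round. Together with Lemma 3.4, this gives our main result.

**Theorem 3.5.** *Let $\rho$ be log-concave, $\tau=1$, and $M\ge C_0(S^2+dL)L^5$. Then*

$$\mathrm{Reg}_T\le C\sqrt{MKTL}.$$

*In particular, if $S\le\sqrt d$, a choice $M=\tilde O(d)$ gives $\mathrm{Reg}_T=\tilde O(\sqrt{dKT})$.*

Gaussian contexts with any mean and covariance are covered after rescaling the features so that $\rho\{\|z\|>1\}\le T^{-3}$, with $S$ rescaled accordingly. Conditioning on the ball preserves log-concavity. By Cauchy–Schwarz, the event that some context leaves the ball contributes only $O(S)$ regret.

**The rate cannot be improved.** Log-concavity does not make the problem statistically easier, beyond logarithms.

**Proposition 3.6.** *Let $d,K\ge2$ and $T\ge d^2K^5$. Every algorithm has $\mathrm{Reg}_T\ge c\sqrt{dKT/\log(2K)}$ on some instance with log-concave contexts, standard Gaussian noise and $S=1$.*

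## 4 Tempered MFVI Also Attains $\sqrt T$ Regret

The more common way to increase exploration is to keep $M=1$ and raise $\tau$. The slope noise can then exceed the bias noise, so we cannot treat it as a small error. Instead we track

$$W=|e_A(z)|+|\nu_A(z)|+\sigma_A$$

for the chosen arm $A$. A potential argument shows that $W$ is seldom large.

Call $w$ **weakly $\sigma$-accurate for $a$** if (2) holds with $\Delta_a=0$ in place of $\Delta_a\le m\sigma$.

**Lemma 4.1 (Visibility under tempering).** *Consider a round of the tempered setting in which each $e_b$ is weakly $\sigma_b$-accurate for $b$. Let $0<\sigma\le\sigma_a$, and let $w$ be an affine function that is not weakly $\sigma$-accurate for $a$. For any $r>0$, put $\kappa=\sigma^2/(1280L^2r)$, and let $q$ be the conditional probability that $W>r$. Then*

$$\int\pi_a\,\mathbf 1\{|w|\ge\kappa\}\,d\rho\ \ge\ p_a/16-q-K\delta.$$

**Theorem 4.2.** *Let $\rho$ be log-concave, $M=1$, and $\tau\ge C_0Kd(S^2+dL)L^7$. Then*

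$$\mathrm{Reg}_T\le CL\sqrt{\tau dKT}.$$

*For $S\le\sqrt d$, the smallest such temperature gives $\tilde O(Kd^{3/2}\sqrt T)$.*

A temperature that is polylogarithmic in $T$ therefore suffices. By comparison, making the diagonal covariance dominate the exact one can require a temperature of order $T$.

## 5 Pathological Examples

**A fixed sampler can be trapped.** The failure described in the introduction does occur.

**Proposition 5.1.** *Let $z$ be uniform on $[1/2,1]$, with noiseless rewards $f_1(z)=4(1-z)$ and $f_2(z)=2-z$. For every fixed $(M,\tau)$ there is $c_{M,\tau}>0$ such that $\mathrm{Reg}_T\ge c_{M,\tau}T$ for all $T$.*

**Without log-concavity, no tuning suffices.** Frequent contexts can shrink an arm's variance without revealing its reward at a rare, isolated context.

**Proposition 5.2.** *For all $T,M,\tau\ge1$, there is an instance with $K=2$, $d=1$, $S=1$ and contexts in $\{0,1\}$ on which $\mathrm{Reg}_T\ge cT^{2/3}$.*

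Full-covariance TS with the usual inflation has regret $\tilde O(\sqrt T)$ in both examples (Agrawal & Goyal, 2013).

## 6 Conclusion

In the linear model of Riquelme et al. (2018), unmodified mean field TS can have linear regret. With log-concave contexts, repeating the bias makes it minimax optimal up to logarithms, and tempering also restores a $\sqrt T$ rate. Neither change requires the sampler to represent posterior correlations.

Our results use a known horizon and the exact MFVI optimum, whose mean is the ridge estimate. We have not optimised constants or logarithms. We do not know whether the extra factors of $d$ and $K$ in Theorem 4.2 are necessary.

## A Proofs of Results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $t\ge0$ we use

$$2\Phi(-t)\le e^{-t^2/2},\qquad t\le\phi(t)/\Phi(-t)\le1+t. \tag{3}$$

Note also that $KT^2\delta\le1/8$, that each $\Delta_a$ is convex, and that $\Delta_a\le3S$ on the unit ball. Ties between scores have probability zero.

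### A.1 Errors are small on the arm's own data

We first record a standard concentration inequality (see Abeille et al., 2025). Let $X_s$ be adapted $k\times k$ matrices with $0\preceq X_s\preceq bI$. With probability at least $1-\delta$, for all $t$,

$$\sum_{s<t}\mathbb E_sX_s\preceq2\sum_{s<t}X_s+2b\log(k/\delta)\,I. \tag{4}$$

To prove it, take $b=1$. Since $e^{-X}\preceq I-X/2$, we have $\log\mathbb E_se^{-X_s}\preceq-\mathbb E_sX_s/2$. Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ (Tropp, 2012, Corollary 3.3). Hence $\operatorname{Tr}\exp\sum_{s<t}(\mathbb E_sX_s/2-X_s)$ is a nonnegative supermartingale starting at $k$. Ville's inequality gives (4).

*Proof of Lemma 3.1.* Fix an arm. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{s<t:\,A_s=a}\eta_sx_s\Big\|_{V_{a,t}^{-1}}^2\le\log\frac{\det V_{a,t}}{\det\Lambda}+2L.$$

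The determinant ratio is at most $(1+(M+1)T)^{d+1}\le e^{(d+1)L}$. The ridge bias has $V_{a,t}$-norm at most $\|f_a\|_\Lambda\le S$. Thus $\|\mu_{a,t}-f_a\|_{V_{a,t}}\le S+2\sqrt{dL}$.

Let $V'$ be the slope block of $V_{a,t}$. Given the history, $\xi^\top V'\xi$ is a weighted sum of independent $\chi^2_1$ variables. Its weights sum to $\operatorname{Tr}(V'D_{a,t}^{-1})=d$, which is the trace identity of Odgers et al. (2026). By convexity,

$$\mathbb E\exp\big(\xi^\top V'\xi/(4d)\big)\le\mathbb Ee^{g^2/4}=\sqrt2.$$

So $\xi^\top V'\xi\le8dL$ except with probability $\delta$ in each round. This gives $\|e_{a,t}\|_{V_{a,t}}\le R$ in both settings.

If the arm has been played at some $z_s$, any $w=(w_0,w')$ satisfies $|w_0|\le|w(z_s)|+\|w'\|$. Consequently,

$$\|w\|^2\le3\|w\|_{V_{a,t}}^2\quad\text{when }n_{a,t}\ge1. \tag{5}$$

If it has not been played, then $\|e_{a,t}\|\le S+\|\xi\|\le R$. In both cases $\|e_{a,t}\|^2\le3R^2$, and part 1 follows from $\|x\|^2\le2$.

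Next apply (4) to $X_s=\mathbf 1\{A_s=a\}x_sx_s^\top$, with $b=2$ and $k=d+1\le e^L$. A matrix inequality may be evaluated at the random vector $e_{a,t}$. Doing so bounds the sum in part 2 by $2R^2+8L\cdot3R^2\le26LR^2$.

Finally, $\exp(n_{a,t}-2\sum_{s<t}p_{a,s})$ is a supermartingale because $e-1<2$. Ville's inequality gives part 3 except with probability $\delta$. The total failure probability is at most $K(T+3)\delta\le4KT\delta$. ∎

### A.2 Selection probabilities are stable

*Proof of Lemma 3.2.* Put $t_b(v)=(h_a+\sigma_av-h_b)/\sigma_b$. Then

$$P_a(h)=\int\phi(v)\prod_{b\ne a}\Phi(t_b(v))\,dv.$$

Substituting $g_a=(1-\lambda)v+2\varepsilon$ and using the hypotheses gives

$$P_a(h')\ge\int(1-\lambda)\,\phi\big((1-\lambda)v+2\varepsilon\big)\prod_{b\ne a}\Phi\big((1-\lambda)t_b(v)-2\varepsilon\big)\,dv.$$

Let $\ell=\sqrt{2L}$. Values of $v$ with $|v|>\ell$ or $\prod_b\Phi(t_b)<\delta$ contribute at most $2\delta$ to $P_a(h)$. Fix any other $v$. It suffices to show that the second integrand is at least half of the first.

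The ratio of the density factors is at least $(1-\varepsilon)e^{-2\varepsilon\ell-2\varepsilon^2}\ge0.9$.

For the products, let $H=-\log\Phi$. By (3),

$$|H'(t)|\le2(1+|t|)H(t)\quad\text{for all }t. \tag{6}$$

For $t\ge0$ this uses $\Phi\ge1/2$ and $H\ge1-\Phi$. For $t<0$ it uses $H\ge\log2$.

Every $t_b$ is at least $-\ell$, since $\Phi(t_b)\ge\delta$. Put $\bar t_b=\min(t_b,\ell)$. As $H(\ell)\le\delta$,

$$\sum_bH(\bar t_b)\le\sum_bH(t_b)+1/8\le L+1.$$

Also $(1-\lambda)t_b-2\varepsilon\ge\bar t_b-\varepsilon(\ell+2)$, and $\varepsilon(\ell+2)\le1$. Integrating (6) therefore gives

$$\sum_bH\big((1-\lambda)t_b-2\varepsilon\big)\le e^{2\varepsilon(\ell+2)^2}\sum_bH(\bar t_b)\le\sum_bH(t_b)+\tfrac18+C\varepsilon L^2.$$

Choose the constant in $\varepsilon$ so that $C\varepsilon L^2\le1/8$. The ratio of the integrands is then at least $0.9e^{-1/4}>1/2$. ∎

### A.3 Errors that matter are visible

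Suppose $e_b$ is $\sigma_b$-accurate for $b$, and let $j\ge1$ be an integer. Remove the exceptional sets in (2) for all $m\ge j$, and take $m=\max(j,\lceil\Delta_b/\sigma_b\rceil)$. This shows that

$$|e_b|\le(j\sigma_b+\Delta_b)/8\quad\text{outside a set of mass at most }2\delta^j. \tag{7}$$

*Proof of Lemma 3.3.* After possibly replacing $w$ by $-w$, there is an $m$ for which $\{\Delta_a\le m\sigma,\ w>m\sigma/8\}$ has mass above $\delta^m/2$. Remove from this set the exceptional sets of (7) with $j=2m$, for all arms. The remainder $B$ satisfies

$$\rho(B)\ge\delta^m/2-2K\delta^{2m}\ge\delta^{2m}.$$

Write $h_b=f_b+e_b$. By (7), on $B$ we have

$$h_b\le f^*+m\sigma_b/4\ \text{ for all }b,\qquad h_a\ge f^*-2m\sigma_a.$$

Set $\lambda=\varepsilon/m$ and $\kappa=\varepsilon\sigma/16$. Take any $z$ with $|w(z)|<\kappa$ and any $z'\in B$, and put $y=(1-\lambda)z+\lambda z'$. The functions $h_b$ are affine, so Lemma 3.2 applies with $\beta=\lambda f^*(z')$. Hence

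$$\pi_a(y)\ge\tfrac12(\pi_a(z)-2\delta),\qquad w(y)\ge-\kappa+\varepsilon\sigma/8=\kappa.$$

For $\alpha>0$, let $U_\alpha=\{|w|<\kappa,\ \frac12(\pi_a-2\delta)>\alpha\}$. We have shown that

$$(1-\lambda)U_\alpha+\lambda B\subseteq\{|w|\ge\kappa,\ \pi_a>\alpha\}.$$

Since $\rho(B)^\lambda\ge e^{-2\varepsilon L}\ge1/2$, inequality (1) shows that the set on the right has mass at least $\rho(U_\alpha)/2$.

Let $p^+$ be the integral in the lemma. Integrating over $\alpha$ gives $p^+\ge(p_a-p^+-2\delta)/4$, which is the claim. ∎

### A.4 Accuracy controls regret

*Proof of Lemma 3.4.* With probability at least $\Phi(-1)>1/7$ we have $\nu_{a^*}(z)\ge\sigma_{a^*}$. On this event,

$$u_A-f_A\ge u_{a^*}-f^*\ge7\sigma_{a^*}/8.$$

Thus $\sigma_{a^*}/8\le\mathbb E(u_A-f_A)_+$. Moreover, $\mathbb Eu_A\ge\mathbb Eu_{a^*}\ge f^*-\sigma_{a^*}/8$. Now take expectations in $\Delta_A=(f^*-u_A)+(u_A-f_A)$. ∎

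*Proof of Theorem 3.5.* Work on the event of Lemma 3.1. We show by induction on $t$ that every $e_{a,t}$ is $\sigma_{a,t}$-accurate for $a$. Write $n=n_{a,t}$ and $\sigma=\sigma_{a,t}$, and note that $R^2\le50(S^2+dL)$.

If $n<200L$, then $\sigma^2\ge M/(201L)$. For large $C_0$ this gives $\sigma/8\ge3R$, so part 1 of Lemma 3.1 implies accuracy. This case includes $t=1$.

Otherwise, suppose that $w=e_{a,t}$ is not $\sigma$-accurate. For every $s<t$ we have $\sigma\le\sigma_{a,s}$, so the induction hypothesis lets us apply Lemma 3.3 in round $s$. That lemma holds for all affine $w$ simultaneously, so the dependence of $w$ on later data causes no difficulty. Parts 2 and 3 of Lemma 3.1 give

$$26LR^2\ge\Big(\frac{\varepsilon\sigma}{16}\Big)^2\,\frac{(n-L)/2-2T\delta}{5}\ge\frac{\varepsilon^2\sigma^2(1+n)}{5120}=\frac{\varepsilon^2M}{5120}.$$

This contradicts the assumption on $M$ when $C_0$ is large, and the induction is complete.

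Accuracy of all the errors in round $t$ is determined by the variables on which $\mathbb E_t$ conditions. When it holds, (7) with $j=1$ gives $|e_b|\le(\sigma_b+\Delta_b)/8$ for all $b$, outside a set of contexts of mass at most $2K\delta$. At the remaining contexts, Lemma 3.4 yields

$$\mathbb E_\nu\Delta_A\le\tfrac14\mathbb E_\nu\Delta_A+2\,\mathbb E_\nu\big[\sigma_A(\tfrac18+|g_A|)\big].$$

Hence $\mathbb E_\nu\Delta_A\le3\,\mathbb E_\nu[\sigma_A(1+|g_A|)]$. The exceptional events contribute at most $3ST(4KT\delta+2K\delta)\le3S$ in total.

On every sample path, $\sum_t\sigma_{A_t,t}\le2\sqrt{MKT}$. Also $\mathbb E\max_{a,t}|g_{a,t}|\le\sqrt{2L}$. Therefore

$$\mathrm{Reg}_T\le6\sqrt{MKT}\,(1+\sqrt{2L})+3S,$$

and $S\le\sqrt M$ finishes the proof. ∎

### A.5 The rate cannot be improved

*Proof of Proposition 3.6.* Let $J=\lfloor K/2\rfloor$ and $k=d-1$. Take $z=(s,v)$, with $s$ uniform on $[0,1/2]$ and $v$ independently uniform on the ball of radius $1/2$ in $\mathbb R^k$. This distribution is log-concave.

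Divide $[0,1/2]$ into $J$ equal cells with centres $s_j$, and put $\ell_j(s)=s_js-s_j^2/2$. On the middle half of cell $j$, the function $\ell_j$ exceeds every other $\ell_i$ by at least $1/(16J^2)$.

Cell $j$ has two arms, with rewards $\ell_j(s)$ and $\ell_j(s)+\gamma\,\omega_j^\top v$. The $\omega_j$ are independent and uniform on $\{\pm1\}^k$, and

$$\gamma^2=\frac{c_1Jk}{T\log(2K)}$$

for a small absolute constant $c_1$. Any leftover arm has reward $-1$. The condition on $T$ ensures that $|\gamma\,\omega_j^\top v|\le1/(16J^2)$ and that all parameter norms are at most one.

Let $\bar\omega_j$ be the posterior mean of $\omega_j$ given the history $\mathcal H$ before some round. Pinsker's inequality and independence of the signs give the first inequality below. Comparison with the model $\gamma=0$ gives the second.

$$\sum_j\mathbb E\|\bar\omega_j\|^2\le2I(\omega;\mathcal H)\le T\gamma^2\,\mathbb E\max_j(\omega_j^\top v)^2\le CT\gamma^2\log(2K)\le Jk/4.$$

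The third holds because $v$ is sub-Gaussian with variance proxy $C/k$. It follows that $J^{-1}\sum_j\mathbb E\|\bar\omega_j\|\le\sqrt k/2$.

Suppose $s$ lies in the middle half of cell $j$, which has probability $1/(2J)$. Every arm except the second arm of that cell then earns at most $\ell_j(s)$. By rotational invariance, the conditional expected regret is at least

$$\gamma\,\mathbb E\big[(\omega_j^\top v)_+-(\bar\omega_j^\top v)_+\big]=\gamma\,\mathbb E(v_1)_+\,\big(\sqrt k-\mathbb E\|\bar\omega_j\|\big).$$

Since $\mathbb E(v_1)_+\ge c/\sqrt k$, each round costs at least $c\gamma$ on average over $\omega$. Some $\omega$ therefore has regret at least $c\gamma T$. ∎

### A.6 Tempered MFVI

Let $s_a(z)\ge\sigma_a$ be the standard deviation of $\nu_a(z)$. We repeatedly use

$$\max_bu_b-f^*\le u_A-f_A\le W. \tag{8}$$

*Proof of Lemma 4.1.* If $\sigma_a>r$, then $p_a\le q$ and there is nothing to prove. Assume $\sigma_a\le r$. Put $r'=5\sqrt L\,r$, let $p^+$ be the integral in the lemma, and let $p^-=p_a-p^+$.

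*Step 1: the chosen arm usually has a small gap.* Outside a set of contexts of mass at most $K\delta$, an optimal arm $a^*$ satisfies $|e_{a^*}|\le s_{a^*}/8$. Consider the remaining contexts.

If $s_{a^*}(z)>2r$, then $u_{a^*}-f^*>r$ with probability at least $1/7$. By (8), such contexts have mass at most $7q$.

If $s_{a^*}(z)\le2r$, then except with probability $\delta$,

$$\Delta_A\le f^*-u_{a^*}+W\le r/4+2\sqrt{2L}\,r+W.$$

This is at most $r'$ when $W\le r$. Hence

$$\mathbb P(W>r\text{ or }\Delta_A>r')\le8q+2K\delta.$$

For a fixed realisation of all the noise $\nu$, define

$$U=\{z:\ a\text{ is chosen},\ W\le r,\ \Delta_a\le r',\ |w|<\kappa\}.$$

We have shown that $\mathbb E_\nu\rho(U)\ge p^--8q-2K\delta$.

*Step 2: move towards the error.* After possibly changing the sign of $w$, there is an $m$ such that

$$B=\{\Delta_a=0,\ w>m\sigma/8,\ |e_a|\le m\sigma_a/4\}$$

has mass at least $\delta^m/2-\delta^{2m}\ge\delta^{2m}$. Put $\lambda_0=1/(4mL)$. By convexity of $\Delta_a$, the set $(1-\lambda_0)U+\lambda_0B$ lies in

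$$Y=\{\Delta_a\le r',\ |e_a|\le2r,\ w\ge\sigma/(32L)-\kappa\}.$$

By (1), $\rho(Y)\ge e^{-1/2}\rho(U)\ge\rho(U)/2$.

*Step 3: move back until $a$ nearly wins.* Let $E$ be the set of contexts where $\max_bu_b-f^*>r$ under the noise $\nu$ or under the noise $-\nu$. By symmetry and (8), $\mathbb E_\nu\rho(E)\le2q$.

On $Y\setminus E$ we have $f_a+e_a-\nu_a\le f^*+r$, so $\nu_a\ge-r'-3r$. It follows that the convex function $G=\max_bu_b-u_a$ satisfies $G\le2r'+6r\le4r'$ there. On $U$ we have $G=0$.

Put $\lambda_1=\sigma/(4r'\sqrt L)<1$, and note that $\lambda_1\sigma/(32L)=2\kappa$. Therefore

$$(1-\lambda_1)U+\lambda_1(Y\setminus E)\subseteq\{G\le\sigma_a/\sqrt L,\ w\ge\kappa\}.$$

By (1), the set on the right has mass at least $\min\{\rho(U),\rho(Y\setminus E)\}\ge\rho(U)/2-\rho(E)$. Averaging over the noise gives

$$\mathbb P\big(G\le\sigma_a/\sqrt L,\ w\ge\kappa\big)\ge p^-/2-6q-K\delta.$$

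*Step 4: shift the bias noise.* On this last event, increasing $g_a$ by $1/\sqrt L$ makes $a$ the chosen arm. For $g_a\le\sqrt{2L}$, the shift multiplies the Gaussian density by at least $e^{-2}$. Larger values of $g_a$ have probability at most $\delta$. Thus

$$p^+\ge e^{-2}\big(p^-/2-6q-2K\delta\big).$$

Substituting $p^-=p_a-p^+$ and using $12<1+2e^2<16$ proves the claim. ∎

*Proof of Theorem 4.2.* Write $V=V_{A_t,t}$ and

$$Z_t=\|x_t\|_{V^{-1}}^2+\|x_t\|_{\mathrm{diag}(V)^{-1}}^2\le4.$$

We have $y\le2\log(1+y)$ on $[0,2]$. For each arm, telescoping $\log\det V$ and $\log\det\mathrm{diag}(V)$ then gives $\sum_tZ_t\le8KdL$. By (4), $\sum_t\mathbb E_tZ_t\le CKdL$ except with probability $\delta$. Work on the intersection of this event with that of Lemma 3.1.

On this event $e_A(z)^2\le R^2Z_t\le\tau Z_t$. Also $\sigma_A^2\le s_A(z)^2\le\tau Z_t$, and

$$\nu_A^2\le4Ls_A^2+\sum_b\nu_b^2\,\mathbf 1\{\nu_b^2>4Ls_b^2\}.$$

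Since $s_b^2\le2\tau$, Cauchy–Schwarz bounds the expectation of the last sum by $CK\tau\delta\le C\tau/T$. Hence

$$\sum_{t\le T}\mathbb E_tW_t^2\le Q:=C\tau KdL^2. \tag{9}$$

We now prove by induction that each $e_{a,t}$ is weakly $\sigma_{a,t}$-accurate for $a$. The case $n=n_{a,t}<200L$ follows from part 1 of Lemma 3.1, as before.

Otherwise, suppose weak accuracy fails. Apply Lemma 4.1 in every earlier round, with $w=e_{a,t}$, $\sigma^2=\tau/(1+n)$ and $r^2=128Q/(1+n)$. By (9) and Markov's inequality, the probabilities $q$ sum to at most $(1+n)/128$. Lemma 3.1 then gives

$$26LR^2\ge\kappa^2\Big(\frac{n-L}{32}-\frac{1+n}{128}-1\Big)\ge\frac{\kappa^2(1+n)}{64}\ge\frac{c\,\tau^2}{L^4Q}\ge\frac{c\,\tau}{KdL^6}.$$

This contradicts the assumption on $\tau$ when $C_0$ is large.

Lemma 3.4 now gives $\mathbb E_t\Delta_{A_t}(z_t)\le2\mathbb E_tW_t+3SK\delta$. By (9) and Cauchy–Schwarz, the sum over $t$ is at most $2\sqrt{TQ}+S$. The failure event has probability at most $5KT\delta$ and adds at most $2S$. Since $S\le\sqrt\tau$, the theorem follows. ∎

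### A.7 Pathological examples

*Proof of Proposition 5.1.* Constants in this proof may depend on $(M,\tau)$. Put $v=1-z$, so that $f_1=4v$ and $f_2=1+v$. Call a round *trapped* if $\mu_2-\mu_1=\alpha+\beta v$ with $\alpha,\beta\in[1/2,3/2]$.

In a trapped round, $\pi_1=\Phi(-\psi(v))$, where

$$\psi(v)=\frac{\alpha+\beta v}{\sqrt{\sigma_1^2+\sigma_2^2+\tau(1-v)^2(D_1^{-1}+D_2^{-1})}}.$$

Thus $\pi_1\le1/2$ everywhere. Arm 1 is best for $v>1/3$, so each trapped round costs at least a positive constant.

Let $N=1+\min(n_1,n_2)$. Since $D_a\ge(1+n_a)/4$, both $\psi$ and $\psi'$ lie in $[c\sqrt N,C\sqrt N]$. By (3), the derivative of $\log\pi_1$ in $v$ lies in $[-CN,-cN]$. Integrating over $v$ and using $p_1\le p_2$ gives

$$\mathbb E\big[v^2\mathbf 1\{A=1\}\mid\text{history}\big]\le\frac{Cp_1}{N^2}\le C\,\mathbb E\big[(1+n_A)^{-2}\mid\text{history}\big].$$

Here $\pi_1$ and $p_a$ condition on the history only. Once both arms have $n_0$ pulls, the expected sum of $v^2$ over all later trapped pulls of arm 1 is therefore at most $C/n_0$.

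Next we give a condition that implies trapping. The rewards are noiseless, so the ridge equations and (5) yield

$$\|\mu_1\|^2\le3\sum_{A_s=1}y_s^2=48\sum_{A_s=1}v_s^2,\qquad \|\mu_2-f_2\|\le\frac{3}{\lambda_{\min}(V_2)}.$$

A round is therefore trapped whenever $\sum_{A_s=1}v_s^2\le10^{-3}$ and $\lambda_{\min}(V_2)\ge30$.

Take $n_0$ large. Each arm has positive probability at every context. So with positive probability, the first $2n_0$ rounds play each arm $n_0$ times and end with $\sum_{A_s=1}v_s^2\le10^{-3}/2$ and $\lambda_{\min}(V_2)\ge30$.

Given this event, Markov's inequality shows that, with probability at least $1/2$, later trapped rounds add at most $10^{-3}/2$ to the sum. Since $V_2$ only increases, every later round is then trapped, by induction. This gives linear regret for large $T$. The first round has positive regret, which covers the remaining $T$. ∎

*Proof of Proposition 5.2.* Put $\Gamma=\tau M$. We use two noiseless instances.

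In the first, $z=0$ always, $f_1=\min(1,\sqrt{\Gamma/T})$ and $f_2=0$. Then $0\le\mu_1\le f_1\le\sigma_1$ and $\mu_2=0$, so arm 2 is played with probability at least $\Phi(-1)$. Hence

$$\mathrm{Reg}_T\ge\Phi(-1)\min(T,\sqrt{\Gamma T}). \tag{10}$$

In the second, $z=0$ with probability $p=1/(24000\,\Gamma)$, and $z=1$ otherwise. The rewards are $f_1=(1-z)/2$ and $f_2=(1-z)/4$. Let $\zeta$ be the first round in which arm 1 is played at $z=0$. Up to that round, $\mu_1=0$.

If arm 2 has $k$ pulls at $0$ and $l$ pulls at $1$, the ridge equations give

$$\mu_2(0)=\frac{k/4}{k+1/M+l/(1+l)},\qquad \mu_2(1)=\frac{\mu_2(0)}{1+l}.$$

The slope noise of arm 2 has standard deviation at least $4\mu_2(1)$. At $z=1$, each arm is therefore played with probability at least $\Phi(-1/4)>0.4$. So each arm has conditional probability at least $1/5$ in every round $t\le\zeta$, and a Chernoff bound gives

$$\mathbb P\big(\zeta\ge t,\ \min_an_{a,t}<(t-1)/10\big)\le2e^{-(t-1)/40}.$$

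At the first occurrence of $z=0$, arm 1 is played with probability $1/2$. If it is not, then $\mu_2(0)\ge1/12$ from then on. When both counts are at least $(t-1)/10$, we have $\sigma_a^2\le10\Gamma/t$, so arm 1 wins at $z=0$ with probability at most $e^{-t/(5760\Gamma)}$. Therefore

$$\mathbb P(\zeta<\infty)\le\frac12+p\sum_{t\ge1}\Big(e^{-t/(5760\Gamma)}+2e^{-(t-1)/40}\Big)\le\frac12+6000\,\Gamma p=\frac34.$$

The expected number of rounds $t\le\min(T,\zeta)$ with $z_t=0$ is thus at least $pT/4$. All but at most one of them cost $1/4$, so

$$\mathrm{Reg}_T\ge\frac{T}{384000\,\Gamma}-\frac14. \tag{11}$$

Use (11) if $\Gamma\le10^{-6}T^{1/3}$, and (10) otherwise. ∎
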